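# Optimal Ensembles along Implicit Regularization Paths

Claude

*Autonomous unpublished manuscript*

## Abstract

Du and Patil (2024) showed that the weighted ridge estimators on an implicit regularization path are equivalent to one full-data ridge estimator, and that averaging $M$ independently weighted fits leaves an excess risk $C/M$. We ask how small this excess can be when the weights are designed jointly. For every joint design, we express the limiting excess as a power series in a number $\rho\le\mathrm{df}/n$ computed from the Gram matrix. With nonnegative aggregation coefficients, balanced subsampling is optimal and the rate remains $1/M$. Signed coefficients change the rate. If each of $M$ workers holds $k$ of the $n$ rows and returns one vector, the optimal excess is
$$M^{-\alpha+o(1)},\qquad \alpha=\frac{\log\rho}{\log(k/n)},$$
and $\alpha>1$ whenever $\mathrm{df}<k<n$. If $M$ counts individual fits, the optimal exponent is $(1-o(1))\alpha$ when $\mathrm{df}\ll k\ll n$. For Gaussian data, no sum of learners trained on $M$ subsamples approximates ridge regression with a better exponent.

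## 1 Introduction

Ridge regression on a large set of pretrained features is often replaced by an ensemble of smaller fits. Each member sees a subsample or a sketch of the rows, and this acts as extra regularization. Du and Patil (2024) quantify the effect for general weight matrices. They identify a path of weights and penalties along which every fit targets the same full-data estimator. They also show that an average of $M$ independent fits has the risk of that estimator plus a term of order $1/M$.

The path constrains each weight matrix separately. It leaves open how the matrices are positioned relative to one another, and how the fits are combined. This suggests a question: *among all ensembles on a given path, which one approaches the full-data estimator fastest?*

The answer is governed by a covering problem. Ridge regression contains interactions among $j$ rows for every $j$, and their squared size decays like $\rho^j$. A collection of $M$ subsamples can cover most $j$-tuples of rows only if $M(k/n)^j\gtrsim1$. We show that the interactions that cannot be covered determine the optimal exponent.

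| Weights | Coefficients | $M$ counts | Excess risk | Reference |
|---|---|---|---|---|
| independent | equal | fits | $C/M$ | Du and Patil (2024) |
| best joint design | nonnegative | fits or workers | $C'/M$, sharp constant | Proposition 2 |
| best joint design | signed | workers | $M^{-\alpha+o(1)}$ | Theorems 3, 4 |
| best joint design | signed | fits | $M^{-(1-o(1))\alpha}$ for $\mathrm{df}\ll k\ll n$ | Theorems 3, 5 |

### 1.1 Summary of results and paper outline

- *Risk of dependent ensembles.* Section 3 computes the excess risk for arbitrarily dependent, possibly non-commuting weights (Theorem 1). It then finds the best convex combination (Proposition 2).
- *Optimal rates.* Section 4 gives a lower bound for all designs (Theorem 3) and constructions for the two ways of counting cost (Theorems 4 and 5). The constructions use only diagonal weights.
- *Other base learners.* Section 4.3 shows that, for Gaussian data, leaving the path or abandoning ridge fits cannot improve the exponent (Proposition 6).

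### 1.2 Related literature

*Ridge ensembles.* Exact risks are known for independent subsamples (LeJeune, Javadi and Baraniuk, 2020; Patil, Du and Kuchibhotla, 2023), disjoint splits (Dobriban and Sheng, 2020) and independent free sketches (Patil and LeJeune, 2024). Ruben and Pehlevan (2023) treat overlapping feature masks by the replica method. Theorem 1 is a covariance formula of the same kind. Our main contribution is the optimization over designs.

*Bias correction.* Niu, Liao, Ling and Mahoney (2025), Rhee (2026) and Liu and Schäfer (2026) remove or reduce the bias of a sampled or sketched fit. Averaging independent copies of such a fit still leaves variance of order $1/M$. Zhang, Duchi and Wainwright (2013) let each worker subtract a fit on a smaller subsample to reduce bias. We use signed local refits to cancel variance across workers. Our constructions borrow from the iterated bootstrap (Hall and Martin, 1988) and the generalized jackknife (Schucany, Gray and Owen, 1971).

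*Designed resampling.* Using every observation equally often is the idea of the balanced bootstrap (Davison, Hinkley and Schechtman, 1986). Designed subsets also appear in incomplete U-statistics of fixed order (Blom, 1976; Kong and Zheng, 2021). Our lower bounds adapt the tensor-power proof of the Welch (1974) bound and the tangent-line method for energy minimization (see Cohn and Kumar, 2007).

## 2 Preliminaries

Write $\overline{\mathrm{tr}}$ for the normalized trace. For symmetric matrices, let $\langle A,B\rangle=\overline{\mathrm{tr}}[AB]$ and $\|A\|^2=\langle A,A\rangle$. Vectors carry the Euclidean norm.

Given features $\Phi\in\mathbb R^{n\times p}$, responses $y$, a weight matrix $W$ and a penalty $\lambda>0$, set
$$\hat\beta_{W,\lambda}=(\Phi^\top W^\top W\Phi+n\lambda I)^{-1}\Phi^\top W^\top Wy .$$
The target is $\hat\beta_{I,\mu}$ with $\mu>0$. The prediction risk is $\mathcal R(\beta)=\sigma_0^2+\|\beta-\beta_0\|_{\Sigma_0}^2$, where $\Sigma_0$ is the second moment matrix of the test features and $\beta_0$ is the best linear predictor on test data.

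Let $G=\Phi\Phi^\top/n$ and $R=(G+\mu I)^{-1}$, and define
$$g=\overline{\mathrm{tr}}\,R,\qquad d=1-\mu g,\qquad \rho=1-\frac{g^2}{\overline{\mathrm{tr}}\,R^2}.$$
Here $d=\mathrm{df}(\hat\beta_{I,\mu})/n$. Cauchy–Schwarz and $\mu R^2\preceq R$ give $0\le\rho\le d$, with $\rho>0$ unless $G$ is a multiple of the identity.

The path of Du and Patil is $\lambda=\mu/\mathcal S_B(-d)$, where $B=W^\top W$ and $\mathcal S_B$ is its $S$-transform. We describe it through the *effective weight*
$$D=d^{-1}\nu B(\nu B+\lambda I)^{-1},\qquad \nu=\mu d/(1-d).\tag{1}$$
By the definition of the $S$-transform, the path equation says exactly that $\overline{\mathrm{tr}}\,D=1$. The fits on the path therefore correspond to the symmetric matrices satisfying
$$0\preceq D\prec I/d,\qquad \overline{\mathrm{tr}}\,D=1.\tag{2}$$
We call these *admissible*. Each one determines $B/\lambda$, and hence a fit $\hat\beta_D$. The target has $D=I$. A subsample $S$ containing a fraction $q>d$ of the rows has $D=\mathbf 1_S/q$, with penalty given by $(1-d)(1-\lambda/\mu)=1-q$.

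A *design* is a finite list of admissible matrices $D_a$ with real coefficients $w_a$ summing to one. Its ensemble is $\hat\beta_{\rm ens}=\sum_aw_a\hat\beta_{D_a}$. The weights may depend on one another arbitrarily, but they must be jointly in general position relative to the data.

**Assumption A** (Jointly rotated weights). We have $D_a=UD_a^\circ U^\top$, where the $D_a^\circ$ are deterministic and $U$ is a single Haar orthogonal matrix. The data are deterministic. As $n\to\infty$:

- the number of fits and the coefficients $w_a$ are fixed;
- $\|D_a\|_{\rm op}\le(1-\varepsilon)/d$ for a fixed $\varepsilon>0$;
- $\|G\|_{\rm op}$, $\|y\|^2/n$, $\|\Sigma_0\|_{\rm op}$, $\|\beta_0\|$, $\mu$, $1/\mu$ and $1/d$ are bounded.

The assumption amounts to rotating the rows once before distributing them. If the rows of $(\Phi,y)$ are i.i.d. centered Gaussian vectors, the data are already rotationally invariant and this step can be omitted.

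## 3 Risk of dependent ensembles

For $0\le t<1/\rho$, define
$$\kappa(t)=\sum_{j\ge1}\rho^{j-1}(t^j-1)=\frac{t-1}{(1-\rho)(1-\rho t)} .$$
Also set
$$\Psi=R\,\frac{\Phi\Sigma_0\Phi^\top}{n}\,R,\qquad \Gamma=\frac{(1-\rho)^2}{g^2}\,\frac{\|Ry\|^2}{n}\,\overline{\mathrm{tr}}\,\Psi .$$

**Theorem 1** (Excess risk of a design). *Under Assumption A, the differences $\Delta_a=\hat\beta_{D_a}-\hat\beta_{I,\mu}$ satisfy*
$$\Delta_a^\top\Sigma_0\Delta_b=\Gamma\,\kappa(\langle D_a,D_b\rangle)+o_P(1).\tag{3}$$
*Both $\mathcal R(\hat\beta_{\rm ens})-\mathcal R(\hat\beta_{I,\mu})$ and $\|\hat\beta_{\rm ens}-\hat\beta_{I,\mu}\|_{\Sigma_0}^2$ equal $\Gamma V+o_P(1)$, where*
$$V=\sum_{a,b}w_aw_b\,\kappa(\langle D_a,D_b\rangle)=\sum_{j\ge1}\rho^{j-1}\|X_j-I\|^2,\qquad X_j=\sum_aw_aD_a^{\otimes j}.\tag{4}$$

The responses and the test distribution enter only through $\Gamma$, so they do not affect which design is best. For subsamples, $X_j$ is diagonal and indexed by $j$-tuples of rows. Each entry is the total weight that the ensemble gives to that tuple. Thus (4) measures how unevenly the tuples are covered.

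From now on, we fix the limiting values $0<\rho\le d<q<1$, where $q=k/n$, and minimize $V$. Replacing every $D_a$ by $D_a\otimes I$ leaves $V$ unchanged. A design of $m\times m$ matrices can therefore be used whenever $m$ divides $n$, and we optimize over all $m$.

We consider two measures of cost.

- A design *uses $M$ fits* if it has at most $M$ terms, each of rank at most $qm$.
- A design *uses $M$ workers* if there are $M$ subspaces of dimension at most $qm$ such that the range of every $D_a$ lies in one of them. Each worker stores at most $k$ sketched rows, computes its fits, and returns their linear combination as one vector.

Let $V_{\rm fit}(M)\ge V_{\rm work}(M)$ be the corresponding infima of $V$.

### 3.1 Nonnegative coefficients

Independent subsamples have $\langle D_a,D_a\rangle=1/q$ and $\langle D_a,D_b\rangle\to1$ for $a\ne b$. Their average has
$$V_{\rm ind}(M)=\frac{\kappa(1/q)}{M}=\frac{1-q}{M(1-\rho)(q-\rho)},$$
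which is the $1/M$ law of Du and Patil. Dependence alone improves only its constant.

**Proposition 2** (Optimal convex combinations). *Let $M\ge1/q$. Every design that uses $M$ workers and nonnegative coefficients satisfies*
$$V\ge\frac1M\,\kappa\Big(\frac1q\Big)+\frac{M-1}{M}\,\kappa\Big(\frac{M-1/q}{M-1}\Big).\tag{5}$$
*If $Mq$ is an integer, equality holds for an equally weighted average of $M$ subsamples. As $M\to\infty$, the ratio of the right side of (5) to $V_{\rm ind}(M)$ tends to $\rho(1-q)/(q(1-\rho))$.*

In the optimal design, every row lies in exactly $Mq$ subsamples and all pairwise overlaps are equal.

### 3.2 An example with signed coefficients

Suppose $q^2>d$, and draw independent subsamples $S_1,\dots,S_L,S_1',\dots,S_L'$. With each fit penalized according to the path, form
$$\frac1L\sum_a\hat\beta_{S_a}+\frac1L\sum_b\hat\beta_{S'_b}-\frac1{L^2}\sum_{a,b}\hat\beta_{S_a\cap S'_b}.\tag{6}$$
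The worker holding $S_a$ can compute every fit on $S_a\cap S_b'$, so (6) uses $2L$ workers. The tensor $I-X_j$ is the product of the corresponding errors of the two separate averages. Hence
$$V=L^{-2}\sum_{j\ge1}\rho^{j-1}(q^{-j}-1)^2,$$
and the excess risk decays quadratically in the number of workers.

## 4 Optimal rates along the path

Define
$$\alpha=\frac{\log\rho}{\log q}.$$
Since $\rho\le d<q$, we always have $\alpha>1$.

**Theorem 3** (Lower bound for all designs). *For every $M\ge1$,*
$$V_{\rm fit}(M)\ge V_{\rm work}(M)\ge\sum_{j\ge1}\rho^{j-1}\Big(\frac1{Mq^j}-1\Big)_+\ge(2M)^{-\alpha}.\tag{7}$$
*If $Mq\le1$, the average of $M$ disjoint subsamples of fraction $q$ attains the sum in (7).*

Plain data splitting is thus exactly optimal as long as there are enough rows to split. Neither non-diagonal weights nor signed coefficients improve on it.

### 4.1 Counting workers

For large $M$, the exponent in (7) is attained.

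**Theorem 4** (Optimal exponent). *For all $0<\rho\le d<q<1$,*
$$V_{\rm work}(M)=M^{-\alpha+o(1)}\qquad\text{as }M\to\infty.$$

Because $\rho\le d\le p/n$, the exponent is at least $\log(n/p)/\log(n/k)$. For example, if $n=1000p$ and each worker holds a tenth of the data, it is at least $3$.

Higher-order versions of (6) give only integer exponents. To reach fractional ones, we apply them recursively, with fresh subsamples at every node. Exponents below $\log d/\log q$ are obtained with ordinary subsamples and explicit coefficients. The remaining range also uses non-uniform weights within each worker.

### 4.2 Counting fits

The workers in Theorem 4 perform many refits. The $1/M$ rate can also be beaten when every fit is charged. Let
$$\alpha_{\rm fit}=\liminf_{M\to\infty}\frac{\log(1/V_{\rm fit}(M))}{\log M}.$$

**Theorem 5** (Exponent per fit). *Let $s\ge1$ be an integer and $K_s=(32e^2(s+1))^s$. If $q\ge K_sd$, then*
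$$\frac{\log(1/\rho)-s^{-1}\log(1/q)-\log K_s}{(1+s^{-1})\log(1/q)+\log K_s}\le\alpha_{\rm fit}\le\alpha.\tag{8}$$
*The lower bound is achieved with ordinary subsamples. In particular, $\alpha_{\rm fit}/\alpha\to1$ whenever $q\to0$ and $q/d\to\infty$.*

Taking $s=1$ also shows that, for any fixed subsample fraction, $\alpha_{\rm fit}\to\infty$ as $d\to0$.

### 4.3 Arbitrary base learners

Theorem 3 concerns ridge fits on the path. For Gaussian data, the same obstruction applies to anything the workers might compute from their subsamples.

**Proposition 6** (Lower bound for all learners). *Let the rows be i.i.d., with $\phi_i\sim\mathcal N(0,\Sigma)$ and $y_i\mid\phi_i\sim\mathcal N(\phi_i^\top\beta_0,\sigma^2)$. Suppose that $\sigma,\mu>0$ are fixed, $\|\beta_0\|$ is bounded, and $p/n\to\gamma\in(0,\infty)$. Suppose also that the spectrum of $\Sigma$ stays in a compact subset of $(0,\infty)$ and has a limiting distribution. Define $\alpha$ using the almost sure limit of $\rho$.*

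*There is $c>0$ such that, for every fixed $M$, all deterministic $S_1,\dots,S_M\subset[n]$ of size at most $qn$, and all square-integrable functions $f_a$,*
$$\liminf_{n\to\infty}\ \mathbb E\Big\|\sum_{a=1}^Mf_a\big((\phi_i,y_i)_{i\in S_a}\big)-\hat\beta_{I,\mu}\Big\|_\Sigma^2\ge c\,(2M)^{-\alpha}.$$

The functions $f_a$ may depend on $n$, on all the sets $S_b$, and on the true data distribution.

## 5 Limitations and outlook

Our results are asymptotic, with $n\to\infty$ taken before $M\to\infty$. We do not determine how quickly $M$ may grow with $n$. Signed coefficients can amplify finite-sample errors, particularly in the approximation step of Theorem 4. As with the original path, the penalties require the value of $d$.

The exponent per worker is determined for every $q\in(d,1)$. The exponent per fit is determined only to leading order when $d\ll q\ll1$, and the constants $K_s$ are large. Its exact value at fixed $q$ remains open. It would also be useful to prove (3) for unrotated subsamples of non-Gaussian features. Proposition 2 and Theorems 3–5 would then carry over, since they depend only on (4).

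---

# Appendix

Appendix A collects the random matrix facts that we use. Appendices B and C prove the results of Sections 3 and 4, respectively.

## A Technical background

We use the orthogonal Weingarten formula (Collins and Śniady, 2006). For fixed $\ell$ and large $n$,
$$\mathbb E\prod_{t=1}^{2\ell}U_{i_tj_t}=\sum_{\pi,\sigma}\delta_\pi(i)\,\delta_\sigma(j)\,\mathrm{Wg}_n(\pi,\sigma),\qquad |\mathrm{Wg}_n(\pi,\sigma)|\le C_\ell n^{-\ell}.$$
The sum runs over pairs of pairings of $[2\ell]$, and $\delta_\pi(i)$ indicates that $i$ is constant on each pair of $\pi$.

**Lemma 7** (Centered alternating words). *Let $B_1,\dots,B_l$ and $A_1,\dots,A_{l-1}$ be deterministic traceless matrices of bounded operator norm, not necessarily symmetric. Let $u,v$ be deterministic vectors of bounded norm, and put $\tilde B_i=UB_iU^\top$. Then*
$$\mathbb E\big(u^\top\tilde B_1A_1\tilde B_2\cdots A_{l-1}\tilde B_lv\big)^2=O(1/n).$$

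*Proof.* Expand the square and apply the formula with $\ell=2l$. A pairing $\sigma$ contracts the $2l$ factors $B_i$ into a product of traces. A trace containing one factor vanishes, and every other trace is $O(n)$. This product is therefore $O(n^l)$.

A pairing $\pi$ contracts the $2l-2$ factors $A_i$ and the four vectors into two bounded bilinear forms and a product of traces. By the same argument, this is $O(n^{l-1})$. Each Weingarten coefficient is $O(n^{-2l})$. ∎

For Proposition 6 we also use the Marchenko–Pastur theorem (Silverstein, 1995). In that setting, let $H$ be the limiting spectral law of $\Sigma$. Almost surely, $g$ converges to the unique positive solution of
$$\frac1g=\mu+\gamma\int\frac{x}{1+gx}\,dH(x).\tag{9}$$
The convergence is locally uniform in $\mu>0$, together with derivatives. Since $\overline{\mathrm{tr}}\,R^2=-\partial_\mu g$, differentiating (9) gives
$$\rho\to\gamma\int\Big(\frac{gx}{1+gx}\Big)^2dH(x).\tag{10}$$

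## B Proofs in Section 3

### B.1 Proof of Theorem 1

*A resolvent identity.* Put $Z=I-D$ and $A=R/g-I$. Both matrices are traceless, and $\theta:=\|A\|^2=\rho/(1-\rho)$. From (1) we have $gD=B(\nu B+\lambda I)^{-1}$, and $g(\nu+\mu)=1$. Therefore
$$(GB+\lambda I)(\nu B+\lambda I)^{-1}=I+g(G-\nu I)D=Z+gR^{-1}D=gR^{-1}(I+AZ).$$
It follows that $I+AZ$ is invertible and that
$$B(GB+\lambda I)^{-1}=D(I+AZ)^{-1}R=R-g^{-1}RZ(I+AZ)^{-1}R.\tag{11}$$
The left side equals $W^\top(WGW^\top+\lambda I)^{-1}W$. Its operator norm is at most $\|B\|_{\rm op}/\lambda\le1/(\varepsilon\nu)$. By (11), $Z(I+AZ)^{-1}$ thus has bounded operator norm.

The dual form of ridge regression now gives
$$\Delta_a=-\frac{\Phi^\top Rx_a}{g\sqrt n},\qquad x_a=Z_a(I+AZ_a)^{-1}v,\qquad v=\frac{Ry}{\sqrt n}.\tag{12}$$

*Terms of the Neumann series.* Let $x_{a,i}=Z_a(AZ_a)^iv$ and $z_{ab}=\langle Z_a,Z_b\rangle$. Lemma 7 gives $u^\top x_{a,i}=o_P(1)$ for bounded deterministic $u$. We claim that, for bounded deterministic $P$,
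$$x_{a,i}^\top Px_{b,l}=\mathbf 1\{i=l\}\,\|v\|^2\,\theta^iz_{ab}^{\,i+1}\,\overline{\mathrm{tr}}\,P+o_P(1).\tag{13}$$
The left side is $v^\top(Z_aA)^iZ_aPZ_b(AZ_b)^lv$. By Lemma 7, we may replace $P$ by its normalized trace, and then $Z_aZ_b$ by its normalized trace, at a cost of $o_P(1)$. This leaves
$$(\overline{\mathrm{tr}}\,P)\,z_{ab}\;v^\top(Z_aA)^i(AZ_b)^lv .$$
The last factor is $\|v\|^2$ if $i=l=0$. It is $o_P(1)$ by Lemma 7 if exactly one index is zero. Otherwise it equals $x_{a,i-1}^\top A^2x_{b,l-1}$. Induction proves (13).

*The remainder.* For each $L\ge1$,
$$x_a=\sum_{i<L}(-1)^ix_{a,i}+Z_a(I+AZ_a)^{-1}(-AZ_a)^Lv.$$
By (13), $\|(AZ_a)^Lv\|^2=(\theta z_{aa})^L\|v\|^2+o_P(1)$. Moreover,
$$\theta z_{aa}\le\frac d{1-d}\Big(\frac{1-\varepsilon}{d}-1\Big)\le1-\varepsilon,$$
and $\theta|z_{ab}|\le1-\varepsilon$ follows by Cauchy–Schwarz. Letting $n\to\infty$ and then $L\to\infty$, we obtain
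$$u^\top x_a=o_P(1),\qquad x_a^\top\Psi x_b=\|v\|^2\,\overline{\mathrm{tr}}\,\Psi\;\frac{z_{ab}}{1-\theta z_{ab}}+o_P(1).$$

*Conclusion.* Since $z_{ab}=\langle D_a,D_b\rangle-1$, the last fraction equals $(1-\rho)^2\kappa(\langle D_a,D_b\rangle)$. Together with (12), this proves (3). The cross term $(\hat\beta_{I,\mu}-\beta_0)^\top\Sigma_0\Delta_a$ in the risk has the form $u^\top x_a$, so it vanishes. Finally, $\overline{\mathrm{tr}}\,X_j=1$ implies
$$\|X_j-I\|^2=\|X_j\|^2-1=\sum_{a,b}w_aw_b\big(\langle D_a,D_b\rangle^j-1\big).$$
Summing against $\rho^{j-1}$ proves (4). ∎

### B.2 Proof of Proposition 2

The function $\kappa$ is increasing and convex on $[0,1/\rho)$. Replace the matrices of each worker by their weighted average, with the sum of their coefficients. The average is admissible and has range in the same subspace. By Jensen's inequality, $V$ does not increase. We may therefore assume that the design uses $M$ fits.

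Let $t_{ab}=\langle D_a,D_b\rangle$. Cauchy–Schwarz gives
$$t_{aa}\ge1/q,\qquad \sum_{a,b}w_aw_bt_{ab}\ge1,\qquad \sum_aw_a^2\ge1/M.$$
Let $\ell$ be the tangent to $\kappa$ at $t_*=(M-1/q)/(M-1)$. The function $\kappa-\ell$ is nonnegative, and it increases to the right of $t_*$. Hence
$$V\ge\sum_{a,b}w_aw_b\,\ell(t_{ab})+\sum_aw_a^2(\kappa-\ell)(t_{aa})\ge\ell(1)+\frac{(\kappa-\ell)(1/q)}{M}.$$
Since $1=\frac1M\cdot\frac1q+\frac{M-1}Mt_*$, this is (5).

For equality, split the rows into equal blocks indexed by the subsets of $[M]$ of size $Mq$. Give fit $a$ the blocks whose index contains $a$. Then $t_{aa}=1/q$, and $t_{ab}=t_*$ for $a\ne b$.

Finally, $M$ times the bound tends to $\kappa(1/q)-\kappa'(1)(1/q-1)$. Substituting $\kappa'(1)=(1-\rho)^{-2}$ gives the stated ratio. ∎

## C Proofs in Section 4

### C.1 Proof of Theorem 3

Let $E_1,\dots,E_M$ be the workers' subspaces. The range of $X_j$ lies in $\sum_aE_a^{\otimes j}$, so its rank is at most a fraction $Mq^j$ of its dimension. Cauchy–Schwarz on its nonzero eigenvalues gives
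$$1=(\overline{\mathrm{tr}}\,X_j)^2\le Mq^j\|X_j\|^2.$$
Since $\|X_j-I\|^2=\|X_j\|^2-1\ge0$, this gives the sum in (7).

Let $J$ be the least integer with $Mq^J\le1/2$. The $J$th summand is at least
$$\rho^{J-1}=q^{\alpha(J-1)}\ge(2M)^{-\alpha}.\tag{14}$$
For disjoint subsamples with equal coefficients, $\|X_j\|^2=1/(Mq^j)$ for every $j$, which gives equality. ∎

### C.2 Technical lemma and conventions

We identify diagonal matrices with functions on a finite uniform probability space $\Omega$. Then $D^{\otimes j}$ is a function on $\Omega^j$, and $\|\cdot\|$ is the $L^2$ norm. The *density* of a set is its probability.

An object is *fresh* if it is defined on a new factor of the space, after replacing $\Omega$ by $\Omega\times\Omega'$. In both constructions below, each step changes $X_j$ by a function of the old coordinates times a mean-zero function of fresh coordinates. Such changes are mutually orthogonal, and the squared norm of each is the product of the squared norms of its two factors.

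Let $\mathcal H=\bigoplus_{j\ge0}L^2(\Omega^j)$, with weight $\rho^{j-1}$ on the $j$th squared norm. For $\rho\|D\|^2<1$, define $\mathbf k(D)=(D^{\otimes j})_{j\ge0}\in\mathcal H$. Then
$$V=\Big\|\sum_aw_a\mathbf k(D_a)-\mathbf k(1)\Big\|_{\mathcal H}^2 .$$

**Lemma 8** (Extrapolation within a worker). *Let $S$ have density greater than $d$. Suppose $D$ vanishes off $S$, has mean one, and satisfies $\rho\|D\|^2<1$. Then $\mathbf k(D)$ lies in the closed span of the vectors $\mathbf k(D')$ with $D'$ admissible and supported in $S$.*

*Proof.* The functions $D$ in the statement form a convex, relatively open subset of an affine space. The admissible ones include a relative neighborhood of the normalized indicator of $S$.

For $F\in\mathcal H$, the map $D\mapsto\langle F,\mathbf k(D)\rangle_{\mathcal H}$ is a series of polynomials that converges locally uniformly on the complex ball $\rho\|D\|^2<1$. It is therefore analytic. If it vanishes on that neighborhood, it vanishes on the whole convex set. Thus every $F$ orthogonal to the span is orthogonal to $\mathbf k(D)$. ∎

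### C.3 Proof of Theorem 4

By Theorem 3, it suffices to show that $V_{\rm work}(M)=O(M^{-r/s})$ for all integers $r\ge s\ge1$ with $r/s<\alpha$. Choose a rational $h$ with
$$d<h^s\le q,\qquad h^r>\rho,$$
and let $L$ be a positive integer. Constants $C$ below depend only on $r$.

*Construction.* A term of *depth* $t$ has the form $w\,\mathbf k(D)$, where $w=\pm L^{-t}$ and $D$ is the normalized indicator of a set of density $h^t$. Start with the single term $\mathbf k(1)$, of depth zero.

To expand a term of depth $t<s$, take $(r-t)L$ mutually independent fresh sets of density $h$. Denote their normalized indicators by $B_{f,a}$, for $f\in[r-t]$ and $a\in[L]$. Replace the term by
$$w\sum_{\emptyset\ne F\subset[r-t]}(-1)^{|F|+1}L^{-|F|}\sum_{a\in[L]^F}\mathbf k\Big(D\prod_{f\in F}B_{f,a_f}\Big).\tag{15}$$
The new terms have depths $t+|F|\le r$. Repeat, using fresh sets for every term, until all terms have depth at least $s$.

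Let $N_t$ be the number of terms of depth $t$ ever created. Then $N_0=1$ and $N_t\le2^r\sum_{t'<t}N_{t'}L^{t-t'}$. By induction, $N_t\le CL^t$.

*Number of workers.* Each final term comes from (15) with $|F|\ge s-t$. Keeping only $s-t$ of its factors gives a term of depth exactly $s$ whose support contains its own. The supports of the terms of depth $s$ can therefore serve as workers. There are at most $CL^s$ of them, each of density $h^s\le q$.

*Error.* By inclusion–exclusion, the replacement (15) changes $X_j$ by
$$-w\,D^{\otimes j}\prod_{f=1}^{r-t}\Big(1-\frac1L\sum_{a=1}^LB_{f,a}^{\otimes j}\Big).$$
For $j=0$ this vanishes, so the coefficients still sum to one. For $j\ge1$, the factors in the product are independent and have mean zero. The squared norm of the change is therefore
$$L^{-2t}h^{-tj}\Big(\frac{h^{-j}-1}{L}\Big)^{r-t}\le L^{-r-t}h^{-rj}.$$
The changes are orthogonal, and at most $CL^t$ of them occur at depth $t$. Hence $\|X_j-1\|^2\le CL^{-r}h^{-rj}$, and
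$$\sum_{j\ge1}\rho^{j-1}\|X_j-1\|^2\le\frac{CL^{-r}}{h^r-\rho}.\tag{16}$$

*Admissibility.* If $h^r>d$, every final term is an admissible subsample. In general, each final term has $\rho\|D\|^2\le\rho h^{-r}<1$ and is supported in a worker of density greater than $d$. Lemma 8 approximates it arbitrarily well by a finite combination of admissible fits on that worker.

The sum of all coefficients is the $j=0$ component, so it tends to one under this approximation. Dividing by it gives a design on the same workers, with $V$ at most twice the bound in (16). Taking $L=\lfloor(M/C)^{1/s}\rfloor$ completes the proof. ∎

### C.4 Proof of Theorem 5

The upper bound in (8) follows from Theorem 3. For the lower bound, let $b$ be a positive integer and set
$$h=q^{1/s},\qquad j=sb,\qquad m=\lceil(b+j)/h\rceil,\qquad \Lambda=2(s+1)/h.$$

*A design that is exact up to order $j$.* Take $\Omega=[m]$ and consider subsets of sizes $u\in\{b+1,\dots,b+j\}$. Their densities lie in $[1/\Lambda,h]$.

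Fix an $i$-tuple with $l\ge1$ distinct entries. At this tuple, the average of $((m/u)\mathbf 1_S)^{\otimes i}$ over all sets $S$ of size $u$ is
$$\Big(\frac mu\Big)^i\,\frac{u(u-1)\cdots(u-l+1)}{m(m-1)\cdots(m-l+1)}.$$
This is a polynomial in $1/u$ of degree at most $i-1$, and it equals one at $u=m$. Give the sets of size $u$ the total coefficient
$$c_u=\prod_{v\ne u}\frac{1/m-1/v}{1/u-1/v}=\prod_{v\ne u}\frac{u(m-v)}{m(u-v)},$$
where $v$ runs over the other sizes. Lagrange interpolation gives $\sum_uc_u=1$ and $X_i=1$ for all $i\le j$. Since $u\le2j$,
$$\sum_u|c_u|\le\frac{(2j)^{j-1}2^{j-1}}{(j-1)!}\le(4e)^j.$$

The number of sets of each size is at most $(em/(b+j))^{b+j}$, and hence at most $N:=\lceil(2e/h)^{b+j}\rceil$. List every set of size $u$ exactly $\lceil N/\binom mu\rceil$ times, and split $c_u$ equally among the entries of that size. Each size then has between $N$ and $2N$ entries.

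For $i>j$, put $Q_i=(4e)^{2j}h^j\Lambda^i$, so that $Q_i\ge1$. Since $N\ge h^{-j}$ and $\|D_a\|^2\le\Lambda$, this basic design satisfies
$$\sum_aw_a^2\|D_a\|^{2i}\le Q_i,\qquad \|X_i-1\|^2\le\|X_i\|^2\le h^{-j}Q_i.\tag{17}$$

*Iteration.* Start from $\mathbf k(1)$. In each of $s$ rounds, replace every listed term $w\,\mathbf k(D)$ by $\sum_aww_a\mathbf k(DD_a)$, using a fresh copy of the basic design for each term.

The final terms are subsamples with densities in $[\Lambda^{-s},q]$. The assumption $q\ge K_sd$ gives $\rho\Lambda^s\le d\Lambda^s<1/2$, so they are admissible. Their number is at most
$$(2jN)^s\le(4j)^s\big(K_sq^{-1-1/s}\big)^j.\tag{18}$$

The tensors $X_i$ with $i\le j$ remain equal to one. Fix $i>j$. By independence and (17), the sum of $w^2\|D\|^{2i}$ over the terms present after $t$ rounds is at most $Q_i^t$. By orthogonality, the next round adds at most $Q_i^{t+1}h^{-j}$ to $\|X_i-1\|^2$. After $s$ rounds,
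$$\|X_i-1\|^2\le s\,h^{-j}Q_i^s=s\,h^{-j}(4e)^{2js}q^j\Lambda^{si}.$$
Summing over $i>j$ and using $(4e)^{2s}q\Lambda^s=K_s$, we obtain
$$V\le2s\Lambda^s\big(K_s\rho\,q^{-1/s}\big)^j.\tag{19}$$

Now let $b\to\infty$. Since $V_{\rm fit}$ is nonincreasing, (18) and (19) give (8).

If $q\to0$ and $q/d\to\infty$, then (8) eventually applies for each fixed $s$. Because $\log(1/\rho)\ge\log(1/q)$, it yields $\liminf\alpha_{\rm fit}/\alpha\ge(s-1)/(s+1)$. Letting $s\to\infty$ proves the last claim. ∎

### C.5 Proof of Proposition 6

*Reduction to interactions.* Let $\hat\beta_{I,\mu}=\sum_{T\subset[n]}F_T$ be the orthogonal Hoeffding decomposition with respect to the rows (Hoeffding, 1948; Efron and Stein, 1981). Put $e_j=\sum_{|T|=j}\mathbb E\|F_T\|_\Sigma^2$. By symmetry, all sets of size $j$ contribute equally to $e_j$.

The sum $\sum_af_a$ has no component at $T$ unless $T\subset S_a$ for some $a$. This holds for at most a fraction $Mq^j$ of the sets of size $j$. With $J$ as in (14), the mean squared error is therefore at least $e_J/2$. It remains to show that $\liminf_ne_j\ge2c\rho^{j-1}$, with $c>0$ independent of $j$.

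*Resampling.* For $t\in[0,1)$, let $\hat\beta^{(t)}$ be the ridge estimator obtained by keeping $\lfloor tn\rfloor$ rows and redrawing the others. Then
$$\tfrac12\,\mathbb E\|\hat\beta_{I,\mu}-\hat\beta^{(t)}\|_\Sigma^2=\sum_{j\ge1}e_j\Big(1-\tbinom{\lfloor tn\rfloor}{j}\big/\tbinom nj\Big).\tag{20}$$
Both estimators are half-sample fits, with penalty $\mu/2$, inside a Gaussian dataset of $2n$ rows. Mark the quantities of this larger dataset with primes.

The two fits lie on the path of the penalty $\mu'$ that solves $g'(\mu')(\mu'-\mu/2)=1/2$. The left side increases strictly from $0$ to $1$ on $[\mu/2,\infty)$, as does its limit. Hence $\mu'$ exists and converges.

In the limit, substitute $\mu'=\mu/2+1/(2g')$ into (9) with aspect ratio $\gamma/2$. The result is the original equation (9), so $g'=g$. By (10), $\rho'=\rho/2$. Also $d'=(1-\mu g')/2$ stays bounded away from $0$ and $1/2$.

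Condition on the orbit of the larger dataset under left multiplication by orthogonal matrices. Assumption A then holds with probability tending to one. The two effective weights have squared norm $2$, and their inner product tends to $2t$. By (3),
$$\tfrac12\|\hat\beta_{I,\mu}-\hat\beta^{(t)}\|_\Sigma^2=2\Gamma'\sum_{j\ge1}\rho^{j-1}(1-t^j)+o_P(1).\tag{21}$$
With probability tending to one, $\Gamma'$ lies between two positive constants. This follows from $\sigma>0$ and the spectral bounds on $\Sigma$. The left side of (21) is uniformly integrable, since $\|\hat\beta_{I,\mu}\|^2\le\|y\|^2/(n\mu)$.

*Comparing coefficients.* From any subsequence, extract a further one along which every $e_j$ converges to some $\bar e_j$, and $\Gamma'$ converges in law to a variable with mean $\bar\Gamma\ge c>0$. Subtract (20) at $t$ from its value at zero. The total $\sum_je_j$ is bounded and the binomial ratio is at most $t^j$, so we may pass to the limit. By (21),
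$$\sum_{j\ge1}\bar e_jt^j=2\bar\Gamma\sum_{j\ge1}\rho^{j-1}t^j\qquad(0\le t<1).$$
Thus $\bar e_j=2\bar\Gamma\rho^{j-1}$ for every $j$. Together with (14), this completes the proof. ∎
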